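\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Generic asynchronous semi-anonymous dynamics over undirected networks have no exact finite closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On large sparse \emph{directed} random networks, asynchronous semi-anonymous dynamics (ASD) follow a finite system of ordinary differential equations. We prove that, for generic rules, this has no analogue on \emph{undirected} networks.

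Consider an undirected configuration model with bounded degrees and a positive fraction of nodes of degree at least two. Fix a finite set of at least two states and an i.i.d.\ initial condition. For almost every update rule, the limiting fraction of nodes in a given state satisfies no algebraic differential equation of any order. Hence no finite system with rational, algebraic or elementary right-hand side reproduces it on any time interval. The same holds for logit (Glauber) dynamics at almost every coupling and field, already on the Ising chain.

On regular graphs we obtain a dichotomy for binary rules perturbed by generic biased noise: a rational system that is nonsingular at time zero exists if and only if the rule is affine. Finally, we treat logit dynamics on Erd\H{o}s--R\'enyi graphs in any fixed field, including zero, started away from the non-interacting equilibrium. For almost every coupling and mean degree, there is no exact closure on any initial time interval.
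\end{abstract}

\section{Introduction}

Opinions, conventions and infections spread through local interactions, and the quantity one wants to predict is usually macroscopic, such as the fraction of individuals in a given state. The most common tool for this purpose is a \emph{closure}: one selects finitely many statistics of the network configuration and writes ordinary differential equations (ODEs) for them. Pair approximations and approximate master equations \cite{Gleeson}, dynamical replica schemes \cite{SW} and cavity master equations \cite{Aurell} are all of this kind. Their accuracy usually improves as variables are added, and one would like to know whether some finite choice of variables is exact.

For directed networks there is a general positive answer. Ravazzi, Como, Garetto, Leonardi and Tarable \cite{RCGLT} study asynchronous semi-anonymous dynamics (ASD), in which each node, at the rings of a Poisson clock, draws a new state from a law determined by the numbers of its out-neighbors in each state. Extending \cite{RCF}, they prove convergence to a finite system of ODEs on the directed configuration model, for every update rule. With bounded degrees the system is polynomial. They conclude by asking for a tractable analytical characterization of ASD on undirected networks.

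In this paper we show that such a characterization cannot, in general, take the form of a finite system of ODEs. The obstruction is a property of the limiting trajectory itself. It therefore applies to all closures at once, whatever their variables mean, and even if their dimension and coefficients are chosen separately for each rule and initial condition.

One stream of related work gives exact finite descriptions on undirected graphs when transitions are irreversible. This includes SIR epidemics \cite{Volz,JLW} and classes of processes with acyclic transitions \cite{CDR}. For SIR, \cite{KKR} determines when a specific pairwise closure is exact. When nodes can return to earlier states, the classical solvable case is Glauber's Ising chain in zero field \cite{Glauber}, whose rule is affine. A second stream proves that the large-network limit exists \cite{GR} and describes it through local-field or dynamic cavity equations \cite{Ramanan,KM,MP}. These descriptions are exact, but their unknowns are laws of whole trajectories. It is widely believed that they have no finite reduction in general. We are not aware of an earlier proof that excludes closures of arbitrary dimension and form.

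Our methods have precedents in other areas. Ostrowski \cite{Ostrowski} showed that the exponents of a Dirichlet series satisfying an algebraic differential equation have finite rank, and Lemma \ref{lem:rank} adapts his argument; see \cite{Rubel} for a survey. Testing solvability on the coefficients of a series expansion is the approach of \cite{GE,Rechnitzer} to lattice models. Solutions of polynomial systems form the class studied in \cite{BR}, and Lemma \ref{lem:mod} is in the spirit of classical congruences for Hurwitz series \cite{Carlitz}. The expansion in Section \ref{sec:exp} is a form of duality for spin systems \cite{HS}.

\subsection{Overview of main results}

Section \ref{sec:model} defines the model and two notions of finite description. An \emph{exact closure} may use algebraic and elementary functions, and need only hold on some time interval. A \emph{rational closure} is a rational system that is nonsingular at time zero, as in \cite{RCGLT}.

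In Section \ref{sec:tree} we analyze ASD on the limiting tree at small coupling $f$. The fast variable $\e^{-t}$ and the slow variable $ft$ then separate. A differential equation in $t$ forces all the slow relaxation rates to lie in a finite-dimensional vector space over $\Q$. For a simple unanimity rule we compute infinitely many of these rates. Because influence runs both ways along an edge, they come from a vacancy hopping on a path with $m$ nodes, and involve the numbers $\cos(\pi/(m+1))$. These span an infinite-dimensional space.

In Section \ref{sec:cm} we transfer this obstruction from weak coupling to almost every rule (Theorem \ref{thm:generic}) and to logit dynamics (Theorem \ref{thm:logit}). The latter result covers explicit parameter values.

In Section \ref{sec:reg} we consider an arbitrary binary rule on a regular graph, perturbed by noise. By reducing the dynamics modulo a prime, we show that for generic noise only affine rules have a rational closure (Theorem \ref{thm:reg} and Corollary \ref{cor:dich}). Section \ref{sec:er} treats logit dynamics on Erd\H{o}s--R\'enyi graphs (Theorem \ref{thm:er}).

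All these results concern exact descriptions and allow a null set of exceptional parameters. Section \ref{sec:concl} lists natural cases that they leave undecided.

\subsection{General notation}

For a polynomial $P(u_0,\dots,u_k)$ with constant coefficients, we write $P[y]=P(y,y',\dots,y^{(k)})$. A smooth function or formal power series $y$ is \emph{differentially algebraic} if $P[y]=0$ for some $P\ne0$, and \emph{differentially transcendental} otherwise. The ring of formal power series over $R$ is $R[[x]]$.

An \emph{exponential polynomial} is a finite sum $\sum_\lambda a_\lambda(s)\e^{\lambda s}$ with distinct $\lambda\in\C$ and nonzero polynomials $a_\lambda$. The numbers $\lambda$ are its \emph{exponents}. Exponential polynomials form an integral domain, denoted by $\mc E$.

\section{Asynchronous semi-anonymous dynamics on undirected networks}\label{sec:model}

\subsection{Mathematical model}

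Consider an undirected configuration model on $n$ nodes whose empirical degree distribution converges to $(\pi_d)$. Except in Section \ref{sec:er} and its proof, we assume the following.

\begin{assumption}\label{ass}
Degrees are uniformly bounded, and $D=\max\{d:\pi_d>0\}\ge2$.
\end{assumption}

\begin{definition}[ASD]
Let $\mc X$ be a finite set with $|\mc X|\ge2$. A rule $\Theta$ assigns a probability vector $\Theta(\xi)$ on $\mc X$ to each count vector $\xi\in\Z_+^{\mc X}$ that a node can observe. Nodes have independent rate-one Poisson clocks. When its clock rings, node $v$ draws its new state $Z_v$ from $\Theta(\xi_v)$, where $\xi_v$ counts its neighbors in each state. Initial states are i.i.d.\ with law $\mu$, independently of the graph.
\end{definition}

The rules form a finite product of simplices, which we equip with Lebesgue measure.

The local limit of the graph is the branching process $\mc T$ whose root $o$ has degree law $(\pi_d)$, and whose other nodes have degree $d$ with probability proportional to $d\pi_d$. The fraction of nodes in state $\omega$ at time $t$ converges in probability to
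\[
y_\omega(t)=\mathbb P(Z_o(t)=\omega),
\]
computed for ASD on $\mc T$ (see \cite{GR}). This function is our object of study.

Let $\mc L$ be the generator on $\mc T$, and let $g$ be the indicator of $\{Z_o=\omega\}$. Then
\begin{equation}\label{eq:deriv}
y_\omega^{(N)}(t)=\E\big[(\mc L^Ng)(Z(t))\big],\qquad \|\mc L^Ng\|_\infty\le(2D)^NN!.
\end{equation}
Indeed, $\mc L$ maps a function of $j$ nodes to a sum of $j$ functions, each depending on at most $j+D$ nodes and having at most twice the norm. We will use two consequences:
\begin{itemize}
\item[(a)] $y_\omega$ is real-analytic on $[0,\infty)$. Hence $P[y_\omega]$ vanishes on some interval if and only if its Taylor series at zero vanishes.
\item[(b)] Each $y_\omega^{(N)}(0)$ is a polynomial in the entries of $\Theta$, with coefficients in the field $\Q(\pi,\mu)$ generated by the entries of $\pi$ and $\mu$.
\end{itemize}

\subsection{Examples of ASD dynamics}

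In the examples $\mc X=\{0,1\}$. We write $p=\mu_1$ and $y=y_1$, and let $\theta_d(j)$ be the probability that a node of degree $d$ with $j$ neighbors in state $1$ adopts state $1$.

\subsubsection{Logit dynamics}
For coupling $\beta\in\R$ and field $h\in\R$, let
\begin{equation}\label{eq:logit}
\theta_d(j)=\frac1{1+\exp(-2\beta(2j-d)-2h)}.
\end{equation}
This is noisy best response in a coordination game ($\beta>0$) or an anti-coordination game ($\beta<0$). It is also the heat-bath Glauber dynamics of the Ising model.

\subsubsection{Noisy version of a rule}
On a $d$-regular graph, take any $\theta^\circ:\{0,\dots,d\}\to[0,1]$, for instance a threshold, majority or minority rule. For $f\in(0,1)$ and $z\in[0,1]$, let
\begin{equation}\label{eq:noisy}
\theta_d(j)=(1-f)z+f\theta^\circ(j).
\end{equation}
A node follows $\theta^\circ$ with probability $f$, and otherwise tosses a coin with bias $z$.

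\subsubsection{Unanimity rule}
For $f\in(0,1)$, let
\begin{equation}\label{eq:unan}
\theta_d(j)=f\,\one_{\{j=d=D\}}.
\end{equation}
This is our main auxiliary model.

\subsection{Finite descriptions by differential equations}

\begin{definition}[Closures]\label{def:closure}
An \emph{exact closure} for $y$ on an interval $I$ is a representation
\[
u'(t)=G(t,u(t)),\qquad y(t)=H(t,u(t)),\qquad t\in I,
\]
with $u(t)\in\R^M$ for some finite $M$. We require $G$ and $H$ to be analytic on a connected neighborhood of the trajectory. We also require their components, together with all partial derivatives, to generate a field of finite transcendence degree over $\R$.

A \emph{rational closure} is an exact closure on some interval $[0,\epsilon)$ in which $G$ and $H$ are rational functions whose denominators do not vanish at $(0,u(0))$.
\end{definition}

\begin{remark}
The field condition holds for rational and algebraic functions, and for expressions built from them by finitely many exponentials, logarithms and trigonometric functions. Some condition on $G$ and $H$ is necessary, since otherwise one could take $H(t,u)=y(t)$.
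\end{remark}

The next three lemmas contain the algebra that we need. Their proofs are postponed to Appendix \ref{app:alg}.

\begin{lemma}\label{lem:int}
A function with an exact closure on $I$ is differentially algebraic on $I$. Every differentially algebraic function or series satisfies $P[y]=0$ for some nonzero $P$ with integer coefficients.
\end{lemma}

\begin{lemma}[Finite rank of the exponents]\label{lem:rank}
Let $Y=\sum_{j\ge0}Y_j(s)x^j\in\mc E[[x]]$, and let $\delta$ be either $x\partial_x$ or $\partial_s$. Suppose that $P(Y,\delta Y,\dots,\delta^kY)=0$ for a nonzero complex polynomial $P$. Then the exponents of all the $Y_j$ lie in a finite-dimensional $\Q$-subspace of $\C$. The algebraic numbers in such a subspace have bounded degree.
\end{lemma}

\begin{lemma}[Reduction modulo a prime]\label{lem:mod}
Let $R_0\subset\R$ be a finitely generated ring, and let $f\in\R$ be transcendental over its fraction field. Suppose that $y$ has a rational closure and that $y^{(N)}(0)\in R_0[f]$ for all $N$. Then, for each nonzero $a\in R_0$, there is a homomorphism from $R_0$ to a finite field $\F$, not vanishing at $a$, under which
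\[
\widehat y=\sum_{N\ge0}y^{(N)}(0)\,\sigma^{-N-1}
\]
becomes a rational function over $\F$ of the two indeterminates $\sigma$ and $f$.
\end{lemma}

\section{ASD on the undirected branching process}\label{sec:tree}

\subsection{Expansion around a non-interacting rule}\label{sec:exp}

Consider a binary rule that is a power series in a parameter $f$ and equals a constant $z$ at $f=0$. Let $\theta_v$ be the probability that $v$ adopts state $1$, viewed as a function of its neighbors. The functions $\chi_A=\prod_{v\in A}(Z_v-z)$, for finite sets of nodes $A$, form a basis of the local functions. We have
\begin{equation}\label{eq:dual}
\mc L\chi_A=-|A|\chi_A+\sum_{v\in A}\chi_{A\setminus\{v\}}(\theta_v-z)
=-|A|\chi_A+\sum_BK(A,B)\chi_B,
\end{equation}
where the second equality defines $K$. Note that $K=O(f)$ and $K(\emptyset,\cdot)=0$.

A \emph{history} is a sequence of sets $A_0=\{o\},A_1,\dots,A_N$ with $K(A_{i-1},A_i)\neq0$ for all $i$. Put $e_j(t)=\e^{-jt}$. Since $\chi_A$ has initial mean $(p-z)^{|A|}$, iterating Duhamel's formula gives
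\begin{equation}\label{eq:hist}
y(t)=z+\sum_{N\ge0}\E\sum_{A_0,\dots,A_N}(p-z)^{|A_N|}\prod_{i=1}^NK(A_{i-1},A_i)\;
\big(e_{|A_0|}*\cdots*e_{|A_N|}\big)(t).
\end{equation}
Here $*$ is convolution on $[0,t]$, and $\E$ averages over $\mc T$. We use \eqref{eq:hist} only as an identity of formal power series in $t$ and $f$. Its $N$-th term is divisible by $t^Nf^N$.

The convolution has Laplace transform $\prod_i(\sigma+|A_i|)^{-1}$. Suppose that the size $j$ occurs exactly $r+1$ times in the history. By partial fractions, the coefficient of $\e^{-jt}$ is then a polynomial in $t$ with leading term
\begin{equation}\label{eq:lead}
\frac{t^r}{r!}\prod_{i:\,|A_i|\ne j}\frac1{|A_i|-j}.
\end{equation}
Thus $y\in\C[t,w][[f]]$, where $w=\e^{-t}$. Since $t$ and $\e^{-t}$ are algebraically independent, a formal identity $P[y]=0$ also holds in this ring, with $t,w$ independent and
\[
\frac{\mathrm d}{\mathrm dt}=\partial_t-w\partial_w.
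\]

\subsection{Analysis of the unanimity rule}

\begin{proposition}\label{prop:unan}
Let Assumption \ref{ass} hold and let $p\in(0,1]$. For the unanimity rule \eqref{eq:unan}, no nonzero polynomial $P$ satisfies $P[y]=0$ for all $f\in(0,1)$.
\end{proposition}

\begin{proof}
Suppose that such a $P$ exists. By property (b), $P[y]=0$ holds formally in $t$ and $f$.

Call a node \emph{active} if it has degree $D$, and put $q=D-1$. We use \eqref{eq:dual} with $z=0$. A step has weight $f$. It removes an active node $v$ from the current set and adds all neighbors of $v$. If $i$ of these neighbors were absent, the size changes by $i-1\le q$. Call the step a \emph{split} if $i=D$, and a \emph{hop} if $i=1$.

\medskip\noindent\emph{Step 1: separating the time scales.}
A history needs at least $(j-1)/q$ steps to reach size $j$. By \eqref{eq:lead}, each monomial $f^Nt^rw^j$ in $y$ therefore satisfies
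\begin{equation}\label{eq:face}
N-r\ge(j-1)/q.
\end{equation}
Equality arises exactly from the leading terms of histories made of $m=(j-1)/q$ splits followed by $r$ hops. For these histories the product in \eqref{eq:lead} equals $(-1)^m/(q^mm!)$.

Substitute
\[
f=\varepsilon^q,\qquad t=\varepsilon^{-q}s,\qquad w=\varepsilon^{-1}x.
\]
This sends $f^Nt^rw^j$ to $\varepsilon^{q(N-r)-j}s^rx^j$, and is injective on monomials. It is a ring homomorphism on the series in which $q(N-r)-j$ is bounded below. It turns $\mathrm d/\mathrm dt$ into $\varepsilon^q\partial_s-x\partial_x$. By \eqref{eq:face}, $\varepsilon y=Y+O(\varepsilon)$, where
\begin{equation}\label{eq:Y}
Y=\sum_{m\ge0}\frac{(-1)^m(px)^{1+qm}}{q^mm!}\,V_m(s),\qquad
V_m(s)=\E\sum_{m\text{ splits}}\big(\e^{sJ}\one\big)(A_m).
\end{equation}
Here $J(A,B)$ counts the hops from $A$ to $B$, and the last sum runs over histories consisting of $m$ splits.

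Multiply $P[y]=0$ by $\varepsilon^{\deg P}$ and set $\varepsilon=0$. The top homogeneous part of $P$ then vanishes at $(Y,-x\partial_xY,(x\partial_x)^2Y,\dots)$. We will contradict Lemma \ref{lem:rank} by showing that all $V_m$ belong to $\mc E$, and that their exponents include algebraic numbers of unbounded degree.

\medskip\noindent\emph{Step 2: the splits.}
For $m\ge1$, the histories of $m$ splits correspond to the self-avoiding paths $o=v_1,\dots,v_m$ of active nodes, and
\[
A_m=B\setminus\{v_m\},
\]
where $B$ consists of the path and all its neighbors.

This is clear for $m=1$. For the induction, observe that the only nodes of $B\setminus\{v_m\}$ with no neighbor in that set are the neighbors of $v_m$ outside the path. The next split must occur at one of them, say $v_{m+1}$. It restores $v_m$ and adds the other neighbors of $v_{m+1}$, as claimed.

\medskip\noindent\emph{Step 3: the hops when $D\ge3$.}
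Consider the set $B\setminus\{v_i\}$. An active node of this set outside the path has at least $D-1\ge2$ absent neighbors, so it cannot hop. Among the nodes of the path, only $v_{i-1}$ and $v_{i+1}$, when they exist, have an absent neighbor. Their hops lead to $B\setminus\{v_{i\pm1}\}$.

Thus $J$ acts on these sets as the adjacency matrix $J_m$ of the path with $m$ nodes, and
\[
V_m(s)=\kappa_m\big(\e^{sJ_m}\one\big)_m,
\]
where $\kappa_m>0$ is the expected number of paths in Step 2. The eigenvalues of $J_m$ are $2\cos(\pi a/(m+1))$, $1\le a\le m$. The largest has a positive eigenvector, so it is an exponent of $V_m$. Its degree over $\Q$ is half the Euler totient of $2m+2$, which is unbounded.

\medskip\noindent\emph{Step 4: the hops when $D=2$.}
Now $\mc T$ is a finite or infinite path. The set $A_m$ has $m+1$ elements, separated by $m$ gaps. Call a gap \emph{closed} if its two elements are adjacent, and \emph{open} if exactly one node lies between them. Initially one gap is open and the others are closed.

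A hop of an interior element exchanges an open gap with an adjacent closed one. An extreme element can hop only outwards, and only if it is active and its gap is closed. Such a hop opens that gap. Hence all gaps remain open or closed, and all reachable sets lie within distance $2m$ of the root. In particular $V_m\in\mc E$.

Group the reachable sets by their convex hull. The hull never shrinks, so $J$ is block triangular. A diagonal block with $i$ open gaps describes $i$ particles hopping with exclusion on $m$ sites. These hops preserve the order of the particles, so the block is the operator induced by $J_m$ on the $i$-th exterior power. It is irreducible, and its eigenvalues are the sums of $i$ distinct eigenvalues of $J_m$.

With positive probability, all nodes within distance $2m$ of the root are active. In that case every $i\in\{1,\dots,m\}$ is reachable. Since $J$ is nonnegative, the growth rate of $V_m(s)$ as $s\to+\infty$ is the largest eigenvalue of any reachable block. All eigenvalues are real, so this rate is an exponent of $V_m$. For even $m$ it equals
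\[
\sum_{a=1}^{m/2}2\cos\frac{\pi a}{m+1}=\frac1{\sin\frac{\pi}{2m+2}}-1.
\]
The field generated by this number contains $\cos(\pi/(m+1))$. Its degree is therefore unbounded, which completes the proof.
\end{proof}

\begin{remark}
On a directed tree, the out-neighbors of an element of $A_i$ never belong to $A_i$. There are then no hops and every $V_m$ is constant, in agreement with \cite{RCGLT}.
\end{remark}

\section{ASD over the undirected configuration model}\label{sec:cm}

We can now prove the main results. The point is that, by Lemma \ref{lem:int}, only countably many equations have to be excluded.

\begin{theorem}[Generic rules]\label{thm:generic}
Let Assumption \ref{ass} hold. Fix $\mc X$, a state $\omega\in\mc X$ and any initial law $\mu$. For every rule $\Theta$ outside a countable union of proper algebraic subsets of the set of rules, $y_\omega$ is differentially transcendental. In particular, for almost every rule, $y_\omega$ has no exact closure on any time interval.
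\end{theorem}

\begin{proof}
By Lemma \ref{lem:int} and property (a), the exceptional rules lie in the union of the sets
\[
\mc S_P=\{\Theta:P[y_\omega]=0\},
\]
where $P$ runs over the nonzero integer polynomials. By property (b), each $\mc S_P$ is algebraic. It remains to show that it is proper. Fix a state $\omega'\ne\omega$.

Suppose that $\mu_\omega>0$. Let a node of degree $D$ whose neighbors are all in state $\omega$ adopt $\omega$ with probability $f$, and let every other update produce $\omega'$. The indicators of $\omega$ follow the unanimity rule with $p=\mu_\omega$. By Proposition \ref{prop:unan}, some value of $f$ gives a rule outside $\mc S_P$.

Suppose instead that $\mu_\omega=0$. Let a node of degree $D$ with no neighbor in state $\omega$ adopt $\omega'$ with probability $f$, and let every other update produce $\omega$. Then $1-y_\omega$ is the density of the unanimity rule with $p=1$. We conclude by applying Proposition \ref{prop:unan} to $P(1-u_0,-u_1,\dots,-u_k)$.
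\end{proof}

Logit rules form a null set among all rules, so they need a separate statement.

\begin{theorem}[Logit dynamics]\label{thm:logit}
Let Assumption \ref{ass} hold and let $p\in[0,1]$. Suppose that $\e^{2\beta}$ and $\e^{2h}$ are algebraically independent over the field generated by $p$ and the $\pi_d$. Then the density $y$ of the logit dynamics \eqref{eq:logit} is differentially transcendental, and has no exact closure on any time interval. This applies
\begin{itemize}
\item[(i)] to almost every $(\beta,h)\in\R^2$;
\item[(ii)] when $p$ and the $\pi_d$ are algebraic, to all real algebraic $\beta,h$ that are linearly independent over $\Q$.
\end{itemize}
\end{theorem}

\begin{proof}
Exchanging the two states replaces $(p,h)$ by $(1-p,-h)$, so we may assume that $p>0$. Put $b=\e^{2\beta}$ and $g=\e^{2h}$, so that
\[
\theta_d(j)=\frac{gb^{2j-d}}{1+gb^{2j-d}}.
\]
Suppose that $P[y]=0$ for a nonzero integer polynomial $P$. The Taylor coefficients of $P[y]$ are rational functions of $(b,g)$ over the field in the statement. By algebraic independence they vanish identically, hence for all $b,g>0$.

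Fix $f\in(0,1)$, take $g=b^{-D}f/(1-f)$, and let $b\to\infty$. For $j\le d\le D$ we have $2j-d\le D$, with equality only when $j=d=D$. The rule therefore converges to \eqref{eq:unan}. By property (b), $P[y]=0$ for the unanimity rule and every $f$. This contradicts Proposition \ref{prop:unan}.

Statement (i) holds because the field is countable. Statement (ii) follows from the Lindemann--Weierstrass theorem: exponentials of algebraic numbers that are linearly independent over $\Q$ are algebraically independent.
\end{proof}

\begin{remark}
For example, take the Ising chain, or any regular tree, with $\beta=1$ and $h=\sqrt2$. Starting from the all-plus configuration, or from independent fair spins, the magnetization satisfies no algebraic differential equation. Exceptional parameters do exist: $\beta=0$ is one case, and the chain with $h=0$ \cite{Glauber} is another.
\end{remark}

\section{Analysis of rational closures on regular random graphs}\label{sec:reg}

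We now fix an arbitrary binary rule $\theta^\circ$ on the random $d$-regular graph, $d\ge2$, and let only the noise be generic. Define
\[
\phi(z)=\sum_{j=0}^d\binom dj\theta^\circ(j)z^j(1-z)^{d-j}
\]
and
\[
\psi(z)=2\phi'(z)-2(1-2z)\phi''(z)-z(1-z)\phi'''(z).
\]
On the directed graph of out-degree $d$, the noisy rule \eqref{eq:noisy} always gives \cite{RCGLT}
\begin{equation}\label{eq:mf}
y'=(1-f)z+f\phi(y)-y.
\end{equation}

\begin{theorem}[Noisy version of a fixed rule]\label{thm:reg}
Suppose that $p\ne z$ and $\phi'(z)\phi''(z)\psi(z)\ne0$. If $f\in(0,1)$ is transcendental over $\Q(z,p,\theta^\circ(0),\dots,\theta^\circ(d))$, then the density of the rule \eqref{eq:noisy} on the undirected $d$-regular graph has no rational closure.
\end{theorem}

\begin{proof}
Let $R_0=\Z[z,p,\theta^\circ(0),\dots,\theta^\circ(d)]$. As a function of the neighbors of a node,
\[
\theta^\circ=\sum_Ba_{|B|}\chi_B,\qquad a_i=\frac{(d-i)!}{d!}\,\phi^{(i)}(z)\in R_0,
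\]
where $B$ runs over the sets of neighbors. We put $a_3=0$ if $d=2$. In \eqref{eq:dual} we have $K=fK^\circ$, and the entries of $K^\circ$ lie in $R_0$.

Suppose that a rational closure exists. Apply Lemma \ref{lem:mod} with
\[
a=(d+1)!\,(p-z)\,\phi'(z)\,\phi''(z)\,\psi(z).
\]
We work in the resulting finite field $\F$ for the rest of the proof. Its characteristic $\ell$ exceeds $d+1$, and none of the factors of $a$ vanishes in it.

\medskip\noindent\emph{Step 1: extracting the two-node histories.}
By \eqref{eq:hist},
\begin{equation}\label{eq:lap}
\widehat y=\frac z\sigma+\sum_{N\ge0}f^N\sum_{A_0,\dots,A_N}
(p-z)^{|A_N|}\,\frac{\prod_{i=1}^NK^\circ(A_{i-1},A_i)}{\prod_{i=0}^N(\sigma+|A_i|)}.
\end{equation}
By Lemma \ref{lem:mod}, there are polynomials $Q\ne0$ and $S$ in $\F[\sigma,f]$ with $Q\widehat y=S$. Comparing powers of $f$ shows that this identity holds in $\F(\sigma)[[f]]$.

Since $|A_0|=1$, the coefficient of $f^N$ in \eqref{eq:lap} has a pole of order at most $N$ at $\sigma=-2$. The substitution
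\[
\sigma=-2+\zeta,\qquad f=\zeta\eta
\]
therefore turns $\widehat y$ into an element of $\F[[\zeta,\eta]]$. Divide $Q\widehat y=S$ by the largest power of $\zeta$ dividing $Q$, and set $\zeta=0$. This shows that $\widehat y|_{\zeta=0}$ is a rational function of $\eta$.

For $N\ge1$, a history contributes at $\zeta=0$ only if $|A_i|\equiv2\pmod\ell$ for all $i\ge1$. We have $|A_1|\le d$, and a step changes the size by at most $d+1<\ell$. Hence all these sizes equal $2$. The first step creates a pair of nodes at distance two, with total weight $\binom d2a_2=\phi''(z)/2$.

Let $g_r(\eta)\in\F[[\eta]]$ be the total weight of all finite sequences of pairs that start from a given pair at distance $r$, with weight $\eta K^\circ$ for each step. We have shown that
\[
\widehat y|_{\zeta=0}=\text{constant}-\tfrac12(p-z)^2\phi''(z)\,\eta\,g_2(\eta).
\]
Thus $g_2$ is rational.

\medskip\noindent\emph{Step 2: solving the two-node problem.}
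If $r\ge2$, a step that preserves the size moves one node to a neighbor, with weight $a_1$. The distance increases with total weight $\alpha_+=2(d-1)a_1$, and decreases with total weight $\alpha_-=2a_1$.

Now let the pair $\{u,v\}$ be adjacent. We use the identity
\[
\chi_{\{u\}}^2=(1-2z)\chi_{\{u\}}+z(1-z).
\]
A step at $v$ produces a pair only through the terms $B=\{u'\}$, $\{u,u'\}$ or $\{u,u',u''\}$, where $u',u''$ are other neighbors of $v$. In each case the new pair is at distance two. Counting the steps at both $u$ and $v$, the total weight is
\[
\alpha_1=2\Big[(d-1)a_1+(d-1)(1-2z)a_2+\binom{d-1}2z(1-z)a_3\Big].
\]
In particular,
\[
\Delta:=\alpha_1-\alpha_+-\alpha_-=-\psi(z)/d\ne0.
\]

The series $g_r$ are determined, order by order in $\eta$, by
\[
g_1=1+\eta\alpha_1g_2,\qquad g_r=1+\eta(\alpha_+g_{r+1}+\alpha_-g_{r-1})\quad(r\ge2).
\]
Let $g_\infty=1/(1-\eta(\alpha_++\alpha_-))$, and let $\rho$ be the power series solving $\rho=\eta(\alpha_-+\alpha_+\rho^2)$. Direct substitution gives
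\[
g_r=g_\infty+\frac{\eta\,\Delta\,g_\infty}{1-\eta\alpha_1\rho}\,\rho^{r-1}.
\]
Since $g_2$ is rational and $\Delta\ne0$, the series $\rho/(1-\eta\alpha_1\rho)$ is rational, and so is $\rho$. But then
\[
1-4\alpha_+\alpha_-\eta^2=(1-2\alpha_+\eta\rho)^2
\]
is a square in $\F(\eta)$. This is impossible: $\ell$ is odd and $\alpha_+\alpha_-\ne0$, so the polynomial on the left has two simple roots.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dich}
Fix $d\ge2$, a rule $\theta^\circ$ and $p\in[0,1]$.
\begin{itemize}
\item[(i)] If $\theta^\circ(j)$ is affine in $j$, then \eqref{eq:mf} holds on the undirected $d$-regular graph for all $f$ and $z$.
\item[(ii)] Otherwise, for all but finitely many $z$, there are at most countably many $f$ for which the rule \eqref{eq:noisy} has a rational closure of any dimension.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), all nodes of the regular tree have the same marginal law, and \eqref{eq:mf} follows by linearity.

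In case (ii), $\phi$ has some degree $m\ge2$ and leading coefficient $\gamma\ne0$. The coefficient of $z^{m-1}$ in $\psi$ is
\[
\gamma\,[2m+4m(m-1)+m(m-1)(m-2)]\ne0.
\]
Hence $(p-z)\phi'\phi''\psi$ has finitely many zeros, and Theorem \ref{thm:reg} applies.
\end{proof}

\begin{remark}
Case (ii) includes every nonconstant threshold rule, and the majority and minority rules for $d\ge3$. For majority with $d=3$ we have $\phi(z)=3z^2-2z^3$ and $\psi(z)=12(6z(1-z)-1)$. The biases not covered by Theorem \ref{thm:reg} are then $0$, $\frac12$, $1$, $\frac12(1\pm3^{-1/2})$ and $p$.
\end{remark}

\section{Logit dynamics on Erd\H{o}s--R\'enyi graphs}\label{sec:er}

Theorem \ref{thm:logit} needs a generic field. On the Erd\H{o}s--R\'enyi graph $G(n,c/n)$, the mean degree can serve as the generic parameter instead. The limit tree now has Poisson$(c)$ offspring. The bound in \eqref{eq:deriv} holds with $D$ replaced by the largest degree within distance $N$ of the root, which has all moments. Hence $y$ is smooth on $[0,\infty)$.

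\begin{theorem}[Erd\H{o}s--R\'enyi graphs]\label{thm:er}
Fix $h\in\R$ and $p\ne1/(1+\e^{-2h})$. For almost every $(\beta,c)\in\R\times(0,\infty)$, the limiting density of logit dynamics on $G(n,c/n)$ is differentially transcendental on every interval $(0,\epsilon)$. In particular, it has no exact closure on any such interval.
\end{theorem}

Here the obstruction comes from the spectra of finite trees. The proof is given in Appendix \ref{app:er}.

\section{Conclusions}\label{sec:concl}

We have shown that the finite description of ASD in \cite{RCGLT} depends in an essential way on the edges being directed. On undirected configuration models satisfying Assumption \ref{ass}, almost every rule gives a differentially transcendental trajectory, and so does almost every logit rule. On regular graphs with generic biased noise, the affine rules are the only binary rules with a rational closure.

Several natural cases lie in our exceptional sets and remain undecided. They include the noiseless examples of \cite{RCGLT}. They also include zero-field logit dynamics and majority with unbiased noise on regular graphs of degree at least three. For these symmetric rules, the two-node problem of Section \ref{sec:reg} is replaced by a three-node problem that we have not solved. Our results also place no limit on the accuracy of approximate closures, and do not exclude exact descriptions by equations with memory.

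\appendix

\section{Proofs of Section \ref{sec:model}}\label{app:alg}

\subsection{Proof of Lemma \ref{lem:int}}

Let $\mc D=\partial_t+\sum_iG_i\partial_{u_i}$. The functions $H,\mc DH,\mc D^2H,\dots$ lie in the field of Definition \ref{def:closure}, so finitely many of them satisfy a nonzero polynomial relation. Along the trajectory they equal $y,y',y'',\dots$. This proves the first claim.

For the second, let $P[y]=0$, and let $M_1,\dots,M_m$ be the distinct monomials of $P$. Equip $\Q(u_0,u_1,\dots)$ with the derivation $u_i'=u_{i+1}$. Its field of constants is $\Q$, over which the $M_i$ are linearly independent. Their Wronskian $W$ is therefore a nonzero polynomial, and it has integer coefficients. Since $M_1[y],\dots,M_m[y]$ are linearly dependent over the constants, $W[y]=0$. \qed

\subsection{Proof of Lemma \ref{lem:rank}}

In this proof, $P[Y]$ stands for $P(Y,\delta Y,\dots,\delta^kY)$. Choose $P\ne0$ of minimal total degree with $P[Y]=0$, and put $P_i=\partial P/\partial u_i$. By minimality, the series $P_i[Y]$ are not all zero. Let $\nu$ be their smallest order in $x$, and let $b_i\in\mc E$ be the coefficient of $x^\nu$ in $P_i[Y]$.

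Let $\Lambda_j$ be the $\Q$-span of the exponents of $Y_0,\dots,Y_j$. The exponents of each $b_i$ lie in $\Lambda_\nu$.

Fix $j>\nu$ and let $Y^-=\sum_{i<j}Y_ix^i$. Taylor's formula gives
\[
0=P[Y^-]+\sum_iP_i[Y^-]\,\delta^i(Y-Y^-)+O(x^{2j}),
\]
and $P_i[Y^-]=b_ix^\nu+O(x^{\nu+1})$. Taking the coefficient of $x^{j+\nu}$, we find that all exponents of $L_jY_j$ lie in $\Lambda_{j-1}$, where
\[
L_j=\sum_ib_i\,j^i\quad\text{if }\delta=x\partial_x,\qquad
L_j=\sum_ib_i\,\partial_s^i\quad\text{if }\delta=\partial_s.
\]
Let $Y_j^*$ be the part of $Y_j$ whose exponents lie outside $\Lambda_{j-1}$. The operator $L_j$ preserves the class of each exponent modulo $\Lambda_{j-1}$. Hence
\[
L_jY_j^*=0.
\]

If $\delta=x\partial_x$, then $L_j$ is a nonzero element of the domain $\mc E$ for all but at most $k$ values of $j$. For the other values, $Y_j^*=0$.

If $\delta=\partial_s$, the nonzero $Y_j^*$ have disjoint sets of exponents, so they are linearly independent. They all solve the same nonzero linear differential equation of order at most $k$. There are therefore at most $k$ of them.

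In both cases the sequence $\Lambda_j$ is eventually constant, which proves the first claim. The algebraic numbers in a finite-dimensional $\Q$-subspace form a subspace with a finite basis. They thus lie in a single number field. \qed

\subsection{Proof of Lemma \ref{lem:mod}}

Add $t$ and the reciprocal of a common denominator of $G$ and $H$ to the variables. The closure becomes an autonomous polynomial system in some variables $u_1,\dots,u_M$. With $\mc D=\sum_iG_i\partial_{u_i}$, we have
\[
y^{(N)}(0)=(\mc D^NH)(u(0)).
\]
Let $R\subset\R$ be the ring generated by $R_0[f]$, the coefficients of $G$ and $H$, and the entries of $u(0)$.

We use two standard facts. First, since $R$ is a domain finitely generated over $R_0[f]$, there is a nonzero $g\in R_0[f]$ with the following property \cite[Proposition 5.23]{AM}: every homomorphism from $R_0[f]$ to an algebraically closed field that does not vanish at $g$ extends to $R$. Second, the residue fields of a finitely generated $\Z$-algebra at its maximal ideals are finite.

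Let $a'$ be a nonzero coefficient of $g$. A maximal ideal of $R_0[1/(aa')]$ gives a homomorphism $R_0\to\F$ that vanishes at neither $a$ nor $a'$. Since $R_0[f]$ is a polynomial ring, this extends to $R_0[f]\to\F[f]$. It then extends to $R\to\Omega$, where $\Omega$ is an algebraic closure of $\F(f)$.

Let $\ell$ be the characteristic of $\F$. In $\Omega[u_1,\dots,u_M]$, consider the ideal generated by the elements $(u_i-u_i(0))^\ell$. It is stable under $\mc D$, since a derivation kills $\ell$-th powers. Its elements vanish at $u(0)$, and it has codimension $\ell^M$. By the Cayley--Hamilton theorem on the quotient, the images of the $y^{(N)}(0)$ satisfy a nonzero linear recurrence with coefficients in $\Omega$.

These images lie in $\F[f]$, so the coefficients of the recurrence can be chosen in $\F(f)$. This means that $\widehat y\in\F(\sigma,f)$. \qed

\section{Proof of Theorem \ref{thm:er}}\label{app:er}

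Suppose that the statement fails. By Lemma \ref{lem:int}, one nonzero integer polynomial $P$ annihilates the Taylor series of $y$ for a set of $(\beta,c)$ of positive measure. We assume that this set lies in $\{\beta>0\}$; the case $\beta<0$ is identical.

\medskip\noindent\emph{Step 1: continuation to weak coupling.}
The number $y^{(N)}(0)$ is a sum over the possible balls of radius $N+1$ around the root. Each term is a Poisson weight times a polynomial in the values \eqref{eq:logit}. These values are uniformly bounded for complex $\beta$ near any positive number. The size of the ball has all exponential moments, so the sum converges locally uniformly for complex $(\beta,c)$ near $(0,\infty)^2$.

Thus $y^{(N)}(0)$ is real-analytic on $(0,\infty)^2$, and $P$ annihilates the Taylor series for all $\beta,c>0$.

Now fix $c$. Each derivative in $\beta$ costs a factor bounded by a multiple of the largest degree in the ball. Hence $y^{(N)}(0)$ is smooth at $\beta=0$ and can be differentiated under the expectation. It follows that $P$ annihilates the formal series \eqref{eq:hist}, with $f=\beta$ and $z=1/(1+\e^{-2h})$.

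\medskip\noindent\emph{Step 2: the one-node histories.}
In every monomial of \eqref{eq:hist}, the power of $t$ is at most the power of $f$. With $s=ft$ we can therefore write
\[
y=\sum_{j\ge0}U_j(s,f)\,w^j,\qquad U_j\in\C[[s,f]],\qquad \frac{\mathrm d}{\mathrm dt}=f\partial_s-w\partial_w.
\]
A history visits the empty set at most once, so $U_0$ does not depend on $s$.

Only histories made of single nodes contribute to $U_1(s,0)$. For adjacent nodes, $K(\{v\},\{u\})=4z(1-z)f+O(f^2)$. Hence
\[
U_1(s,0)=(p-z)\,W_c\big(4z(1-z)s\big),
\]
where
\[
W_c(s)=\sum_{N\ge0}\frac{s^N}{N!}\,\E\,\#\{\text{walks of length $N$ from $o$}\}.
\]

Let $Q$ be the lowest-degree nonzero homogeneous part of $P(U_0+u_0,u_1,\dots,u_k)$. The coefficient of $w^{\deg Q}$ in $P[y]=0$ reads
\[
Q\big(U_1,(f\partial_s-1)U_1,\dots,(f\partial_s-1)^kU_1\big)=0.
\]
The arguments are obtained from $U_1,\partial_sU_1,\dots,\partial_s^kU_1$ by a triangular linear map with nonzero diagonal. So this is a nonzero polynomial relation among those derivatives, with coefficients in $\C[[f]]$. Divide it by the largest power of $f$ common to its coefficients, and set $f=0$. Since $p\neq z$, we find that $W_c$ is differentially algebraic, for every $c>0$.

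By Lemma \ref{lem:int}, a single nonzero integer polynomial annihilates $W_c$ for infinitely many $c$. The expected number of walks of length $N$ is a polynomial in $c$, as one sees by grouping walks according to the tree they trace. The same polynomial therefore annihilates $W_c(s)$ as a formal series in $s$ and $c$.

\medskip\noindent\emph{Step 3: finite trees.}
For $c<1$ the tree $\mc T$ is finite, and
\[
W_c(s)=\sum_T\frac{c^{|T|-1}\e^{-c|T|}}{|\mathrm{Aut}\,T|}\,w_T(s),\qquad
w_T(s)=\langle\one,\e^{sJ_T}\one\rangle.
\]
Here $T$ runs over the finite unlabeled trees, and $J_T$ is the adjacency matrix of $T$. For each power of $s$, the sum converges uniformly for small complex $c$, so we may expand it in powers of $c$. The coefficient of $c^j$ is
\begin{equation}\label{eq:trees}
\sum_{|T|=j+1}\frac{w_T(s)}{|\mathrm{Aut}\,T|}+\text{a linear combination of the $w_T$ with $|T|\le j$}.
\end{equation}
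By Lemma \ref{lem:rank} with $\delta=\partial_s$, the exponents of all these coefficients lie in one finite-dimensional $\Q$-space $\Lambda$.

For the path with $m$ nodes, $w_T$ has the exponent $2\cos(\pi/(m+1))$, which is outside $\Lambda$ when $m$ is large. Choose a smallest tree $T_0$ for which $w_{T_0}$ has an exponent $\lambda\notin\Lambda$, and take $j=|T_0|-1$.

The smaller trees in \eqref{eq:trees} do not contribute to $\e^{\lambda s}$. In each $w_T$, the coefficient of $\e^{\lambda s}$ is the squared norm of a spectral projection of $\one$. It is nonnegative, and it is positive for $T_0$. Hence $\lambda$ is an exponent of \eqref{eq:trees}, which is a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{AM} M. F. Atiyah and I. G. Macdonald. \emph{Introduction to Commutative Algebra}. Addison-Wesley, 1969.

\bibitem{Aurell} E. Aurell, G. Del Ferraro, E. Dom\'inguez and R. Mulet. Cavity master equation for the continuous time dynamics of discrete-spin models. \emph{Phys. Rev. E} 95, 2017.

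\bibitem{BR} F. Bergeron and C. Reutenauer. Combinatorial resolution of systems of differential equations III: a special class of differentially algebraic series. \emph{European J. Combin.} 11, 1990.

\bibitem{Carlitz} L. Carlitz. Some properties of Hurwitz series. \emph{Duke Math. J.} 16, 1949.

\bibitem{CDR} J. Cocomello, M. Davydov and K. Ramanan. Tractable description of hydrodynamic limits of a class of interacting jump processes on sparse graphs. arXiv:2502.05156.

\bibitem{GR} A. Ganguly and K. Ramanan. Hydrodynamic limits of non-Markovian interacting particle systems on sparse graphs. arXiv:2205.01587.

\bibitem{Glauber} R. J. Glauber. Time-dependent statistics of the Ising model. \emph{J. Math. Phys.} 4, 1963.

\bibitem{Gleeson} J. P. Gleeson. Binary-state dynamics on complex networks: pair approximation and beyond. \emph{Phys. Rev. X} 3, 2013.

\bibitem{GE} A. J. Guttmann and I. G. Enting. Solvability of some statistical mechanical systems. \emph{Phys. Rev. Lett.} 76, 1996.

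\bibitem{HS} R. Holley and D. Stroock. Dual processes and their application to infinite interacting systems. \emph{Adv. Math.} 32, 1979.

\bibitem{JLW} S. Janson, M. Luczak and P. Windridge. Law of large numbers for the SIR epidemic on a random graph with given degrees. \emph{Random Structures Algorithms} 45, 2014.

\bibitem{KM} Y. Kanoria and A. Montanari. Majority dynamics on trees and the dynamic cavity method. \emph{Ann. Appl. Probab.} 21, 2011.

\bibitem{KKR} I. Z. Kiss, E. Kenah and G. A. Rempa{\l}a. Necessary and sufficient conditions for exact closures of epidemic equations on configuration model networks. \emph{J. Math. Biol.} 87, 2023.

\bibitem{MP} F. L. Metz and I. P\'erez Castillo. Dynamical cavity method for continuous-time complex systems on sparse random graphs. arXiv:2606.08689.

\bibitem{Ostrowski} A. Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} 8, 1920.

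\bibitem{Ramanan} K. Ramanan. Interacting stochastic processes on sparse random graphs. arXiv:2401.00082.

\bibitem{RCGLT} C. Ravazzi, G. Como, M. Garetto, E. Leonardi and A. Tarable. Asynchronous semi-anonymous dynamics over large-scale networks. arXiv:2102.03840.

\bibitem{Rechnitzer} A. Rechnitzer. Haruspicy 2: the anisotropic generating function of self-avoiding polygons is not D-finite. \emph{J. Combin. Theory Ser. A} 113, 2006.

\bibitem{RCF} W. S. Rossi, G. Como and F. Fagnani. Threshold models of cascades in large-scale networks. \emph{IEEE Trans. Netw. Sci. Eng.} 6, 2019.

\bibitem{Rubel} L. A. Rubel. A survey of transcendentally transcendental functions. \emph{Amer. Math. Monthly} 96, 1989.

\bibitem{SW} G. Semerjian and M. Weigt. Approximation schemes for the dynamics of diluted spin models: the Ising ferromagnet on a Bethe lattice. \emph{J. Phys. A} 37, 2004.

\bibitem{Volz} E. Volz. SIR dynamics in random networks with heterogeneous connectivity. \emph{J. Math. Biol.} 56, 2008.

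\end{thebibliography}

\end{document}
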